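# Bregman Gradient Policy Optimization with Calibrated Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

The VR-BGPO algorithm of Huang, Gao and Huang finds an $\epsilon$-stationary policy with $\tilde O(\epsilon^{-3})$ trajectories, whichever mirror map it uses. This paper shows that non-Euclidean mirror maps admit a smaller exponent under the same assumptions on the policy and the environment. Specifically, for mirror maps that are strongly convex in the $\ell_p$ norm, $1\le p\le2$, we give an algorithm (CR-BGPO) with sample complexity $\tilde O(\epsilon^{-\max\{2,\,3p/2\}})$. The number of parameters enters this bound only through logarithms, and the algorithm runs in polynomial time. The exponent is below $3$ for every $p<2$. Moreover, it equals $2$ for every $p\le4/3$, and a lower bound shows that this value is optimal.

## 1 Introduction

Policy gradient (PG) methods maximize the expected return of a parametrized policy from sampled trajectories. The return is generally nonconcave, so these methods are compared by the number of trajectories they need to reach an $\epsilon$-stationary policy.

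Huang et al. (2022) brought mirror descent versions of PG into one framework. For any strongly convex mirror maps, their VR-BGPO algorithm makes the expected norm of the Bregman gradient at most $\epsilon$ after $\tilde O(\epsilon^{-3})$ trajectories, provided that importance weights have bounded variance. Paczolay et al. (2024) obtained the exponent $3$ without that condition and proved it optimal in a black-box oracle model. More recently, Montenegro et al. (2026) reached the exponent $2$ by reusing trajectories, at the price of a factor $d$, the number of parameters.

**Table 1.** Trajectories needed to reach an $\epsilon$-stationary policy, where $\epsilon$ bounds a norm and not its square. DEF-PG and RT-PG bound the Euclidean gradient norm, which controls the Bregman gradient by Lemma 2.

| Algorithm | Reference | Complexity | Needs bounded weight variance |
|---|---|---|---|
| BGPO | Huang et al. (2022) | $\tilde O(\epsilon^{-4})$ | no |
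| VR-BGPO | Huang et al. (2022) | $\tilde O(\epsilon^{-3})$ | yes |
| DEF-PG | Paczolay et al. (2024) | $O(\epsilon^{-3})$ | no |
| RT-PG | Montenegro et al. (2026) | $\tilde O(d\,\epsilon^{-2})$ | yes |
| CR-BGPO, $1\le p\le 4/3$ | This paper | $\tilde O(\epsilon^{-2})$ | yes |
| CR-BGPO, $4/3\le p\le2$ | This paper | $\tilde O(\epsilon^{-3p/2})$ | yes |

Once $d\ge1/\epsilon$, none of the earlier bounds in Table 1 is below $\epsilon^{-3}$, and the choice of mirror map does not affect their exponents. This leaves a natural question:

> *Can the geometry of the mirror map lower the sample complexity of policy optimization, with no polynomial dependence on the dimension?*

We show that it can. The contributions are as follows:

a) We propose a calibrated-replay algorithm (CR-BGPO). It keeps the mirror step of VR-BGPO and replaces the gradient estimator.

b) We prove a sample complexity of $\tilde O(\epsilon^{-\max\{2,3p/2\}})$ for mirror maps that are strongly convex in $\ell_p$. The result allows any closed convex parameter set and adaptively chosen mirror maps.

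c) We show that the exponent is optimal for $1\le p\le4/3$.

## 2 Related Works

This section reviews mirror descent in RL, variance-reduced PG methods, and the tools for data reuse on which the proof builds.

### 2.1 Mirror Descent Algorithm in RL

Mirror descent over policy parameters was studied by Yang et al. (2019), Tomar et al. (2020) and Huang et al. (2022). The last is the starting point of this paper. We use its update rule and its stationarity measure, which goes back to Ghadimi et al. (2016).

### 2.2 (Variance-Reduced) PG Methods

Papini et al. (2018) introduced variance-reduced PG with importance weights. Shen et al. (2019) and Xu et al. (2020) reached $O(\epsilon^{-3})$ with recursive estimators related to SPIDER (Fang et al., 2018). The black-box lower bound of Paczolay et al. (2024) concerns feedback at one or two policies per sample, whereas CR-BGPO evaluates each stored trajectory under many policies.

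The closest work on trajectory reuse is RT-PG (Montenegro et al., 2026). It controls the dependence between iterates and stored data by a covering argument, which produces the factor $d$. Its authors also point out that the balance heuristic of Veach and Guibas (1995) is biased when behavior policies are chosen adaptively. Our analysis handles both effects without a covering.

### 2.3 Adaptive Data Reuse

Several ingredients of the proof come from privacy and adaptive data analysis:

- Noise addition, holdout comparisons and description-length bounds for data reuse are due to Dwork et al. (2015a, 2015b); see also Bassily et al. (2016).
- Reweighting only when a noisy test fails, and counting failures by a potential, follows Hardt and Rothblum (2010).
- Leave-one-out KL bounds are from Feldman and Steinke (2018), and per-sample mutual information is from Bu et al. (2020).
- Per-sample privacy budgets appear in Feldman and Zrnic (2021).
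- Arora et al. (2023) arrange noisy gradient differences in a binary tree.

The statements we need are proved in the appendix.

## 3 Preliminaries

### 3.1 Notations

Fix $p\in[1,2]$ and let $1/p+1/q=1$, so that $\|x\|_q\le\|x\|_2\le\|x\|_p$. We write $[x]_c$ for $x$ clipped coordinatewise to $[-c,c]$. The notation $\tilde O(X)$ hides a fixed power of $\log(2dX)$. Entropy $\mathrm{Ent}(\cdot)$ and mutual information $I(\cdot\,;\cdot)$ are in nats.

### 3.2 Markov Decision Process

Consider a Markov decision process with standard Borel state and action spaces, unknown dynamics, rewards in $[-R,R]$, discount $\gamma\in(0,1)$ and horizon $H$. The policy $\pi_\theta$ has a known positive density, and $\theta$ ranges over a closed convex set $\Theta\subseteq\mathbb R^d$. Let $P_\theta$ be the law of a trajectory $\tau=(s_t,a_t)_{t<H}$. The objective is
$$\max_{\theta\in\Theta}J(\theta)=\mathbb E_{\tau\sim P_\theta}[r(\tau)],\qquad r(\tau)=\sum_{t<H}\gamma^tr(s_t,a_t).$$
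Put $\bar R=R/(1-\gamma)$ and $\Delta=2\bar R$, so that $\sup J-\inf J\le\Delta$.

### 3.3 Policy Gradients

Let $\theta_0\in\Theta$ be the initial parameter, and let $\mathbb E_0$ denote expectation under $P_{\theta_0}$. Define
$$w_\theta(\tau)=\prod_{t<H}\frac{\pi_\theta(a_t|s_t)}{\pi_{\theta_0}(a_t|s_t)},\qquad S_\theta(\tau)=\sum_{t<H}\nabla\log\pi_\theta(a_t|s_t),\qquad g_\theta=w_\theta\,r\,S_\theta .$$
These can be computed without knowing the dynamics, and $\mathbb E_0g_\theta=\nabla J(\theta)$ (Lemma 1).

## 4 Bregman Gradient Policy Optimization with Calibrated Replay

A mirror map $\psi$ is a continuous function that is $\nu$-strongly convex on $\Theta$ with respect to $\|\cdot\|_p$ and differentiable at the current iterate. With $D_\psi(y,\theta)=\psi(y)-\psi(\theta)-\langle\nabla\psi(\theta),y-\theta\rangle$ and $\lambda>0$, the mirror step and the Bregman gradient are
$$\mathcal P^\psi_\lambda(\theta,u)=\arg\min_{y\in\Theta}\Big\{\frac1\lambda D_\psi(y,\theta)-\langle u,y\rangle\Big\},\qquad
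\mathcal B^\psi_\lambda(\theta)=\frac{\theta-\mathcal P^\psi_\lambda(\theta,\nabla J(\theta))}{\lambda}.$$

The algorithm uses the constants $G,L,W$ of Section 5, a radius $\rho\le G/L$, an iteration count $K$, and an integer $n\ge\max\{K,W\}$. Throughout,
$$\ell=\lceil C_0\ln(2nd)\rceil,\qquad v=W/n,$$
where $C_0$ is a sufficiently large absolute constant.

### 4.1 CR-BGPO Algorithm

**Gradient differences.** Let $m$ be the largest power of two with $m\le G/(L\rho)$. For $0\le k<K$, define a function $\phi_k$ and a deterministic scale $c_k\le1$:

- If $m$ divides $k$, set $\phi_k=g_{\theta_k}/(3G)$ and $c_k=1$.
- Otherwise, let $2^a$ be the largest power of two dividing $k$. Set $k^-=k-2^a$, $\phi_k=(g_{\theta_k}-g_{\theta_{k^-}})/(3G)$ and $c_k=2^a/m$.

Let $T=\sum_{k<K}c_k^2\in[1,K]$ and $w_k=w_{\theta_k}$. At iteration $k$ the algorithm estimates $\mu_k=\mathbb E_0\phi_k$.

**Strata.** Let $j_*=\lfloor\log_2(n/T)\rfloor$. Partition the trajectories by importance weight:
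$$A_{k,0}=\{w_k\le W\},\quad A_{k,j}=\{2^{j-1}W<w_k\le2^jW\}\ \ (1\le j\le j_*),\quad A_{k,j_*+1}=\{w_k>2^{j_*}W\}.$$
Put $\phi_{k,j}=\phi_k\mathbf 1_{A_{k,j}}$ and $\mu_{k,j}=\mathbb E_0\phi_{k,j}$. For $j\le j_*$ put
$$n_j=n/2^j\ge T,\qquad \sigma_j^2=vT/n_j .$$

Each stratum $j\le j_*$ is estimated twice. A fresh on-policy estimate has moderate Euclidean error. A replay estimate has small Euclidean error apart from added noise, which is small in every coordinate. Step 5 combines the two, and the $\ell_q$ error interpolates between their guarantees.

**Algorithm 1 (CR-BGPO).**

1. Initialize independent replay systems $j=0,\dots,j_*$ (Section 4.2).
2. For $k=0,\dots,K-1$, perform steps 3–7.
3. Sample $\lceil nc_k^2/T\rceil$ trajectories from $P_{\theta_k}$. For $j\le j_*+1$, let $y_{k,j}$ be the average of $\phi_{k,j}/w_k$ over them.
4. For $j\le j_*$, obtain $x_{k,j}$ from Algorithm 2.
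5. Set $\hat\mu_k=y_{k,j_*+1}+\sum_{j\le j_*}\big(x_{k,j}+[y_{k,j}-x_{k,j}]_{\sqrt\ell\sigma_j}\big)$.
6. Set $u_k=3G\hat\mu_k$ if $m$ divides $k$, and $u_k=u_{k^-}+3G\hat\mu_k$ otherwise.
7. Set $\tilde\theta_{k+1}=\mathcal P^{\psi_k}_\lambda(\theta_k,u_k)$ and $\theta_{k+1}=\theta_k+\eta_k(\tilde\theta_{k+1}-\theta_k)$, where $\eta_k=\min\{1,\rho/\|\tilde\theta_{k+1}-\theta_k\|_p\}$.
8. Output $(\hat\theta,\hat\psi)=(\theta_k,\psi_k)$ for a uniformly random $k<K$.

The map $\psi_k$ may depend measurably on $(\theta_i,u_i)_{i\le k}$. If Algorithm 2 aborts, all data are discarded and an independent attempt starts from $\theta_0$. After $\ell$ aborted attempts, the output is $(\theta_0,\psi_0)$.

### 4.2 Calibrated Replay Procedure

System $j$ consists of buffers $b=0,\dots,\ell$. Each starts with its own $n$ independent trajectories from $P_{\theta_0}$. The operation $\mathrm{Grow}(x)$ appends to each buffer its own $\lceil x\rceil$ new trajectories from the current policy. Thus slot $i$ is generated by the same parameter $\vartheta_i$ in all buffers of the system.

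The trajectory $\tau_{b,i}$ in slot $i$ of buffer $b$ carries an offset $f_{b,i}$, initially $0$. For a function $\chi$ of trajectories, define
$$\Lambda(\tau)=\sum_iw_{\vartheta_i}(\tau)\ge n,\qquad
\hat E_b\chi=\sum_i\big(1+[f_{b,i}]_1\big)\frac{\chi(\tau_{b,i})}{\Lambda(\tau_{b,i})}.$$
When all offsets are zero, this is the balance heuristic. Let $h=\ell/(3\sqrt v)$.

**Algorithm 2 (system $j$, iteration $k$).**

1. Call $\mathrm{Grow}(\ell^4nc_k^2/T)$.
2. Run *rounds* until one makes no correction. A round calls $\mathrm{Grow}(\ell^42^jc_k^2)$ once, and then repeats the following two steps $\ell$ times:
   - Draw $\xi\sim N(0,I_d)$ and set $\chi(\tau)=\big[\langle\xi,\phi_{k,j}(\tau)\rangle/\sqrt\ell\,\big]_{\|\phi_{k,j}(\tau)\|_2}$.
   - For $b=0,\dots,\ell-1$, make a *comparison on edge $b$*. Compute $X=\hat E_{b+1}\chi-\hat E_b\chi+\sqrt v\,Z$ with a new $Z\sim N(0,1)$. The outcome is $o=\operatorname{sign}X$ if $|X|>2\ell\sqrt v$, and $o=0$ otherwise. If $o\ne0$, make a *correction*: for every slot $i$,
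$$f_{b,i}\leftarrow f_{b,i}+ho\,\frac\chi\Lambda(\tau_{b,i}),\qquad f_{b+1,i}\leftarrow f_{b+1,i}-\frac{ho}2\,\frac\chi\Lambda(\tau_{b+1,i}).$$
3. *Release* $x_{k,j}=\hat E_0\phi_{k,j}+\sigma_jZ$ with a new $Z\sim N(0,I_d)$.

The attempt aborts as soon as system $j$ has made more than $\ell n_j$ corrections in total.

Only buffer $0$ produces gradient estimates, so the iterates may overfit it. The corrections keep neighboring buffers in agreement. We will show that corrections become geometrically rarer along the chain. With high probability the last buffer never triggers one, and it then serves as an unbiased reference.

## 5 Convergence Analysis

This section states the assumptions and the results. The proofs are in Appendix A.

**Assumption 1.** On an open convex set containing $\Theta$, the function $\log\pi_\theta(a|s)$ is twice continuously differentiable in $\theta$, with $\|\nabla\log\pi_\theta(a|s)\|_2\le C_g$ and $\|\nabla^2\log\pi_\theta(a|s)\|_{\rm op}\le C_h$.

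**Assumption 2.** There is $W\ge1$ such that $\mathbb E_0w_\theta^2\le W$ for all $\theta\in\Theta$.

Assumption 1 is the first assumption of Huang et al. (2022). Assumption 2 follows from their third assumption, with our $W$ equal to their $W+1$. They require the bound for every behavior policy, while we need it only for $\pi_{\theta_0}$. Define
$$G=\bar RHC_g,\qquad L=\bar R(H^2C_g^2+HC_h).$$

### 5.1 Convergence Analysis of CR-BGPO Algorithm

**Theorem 1.** Let Assumptions 1 and 2 hold. Let $p\in[1,2]$, $\lambda>0$ and $0<\epsilon\le G/\nu$, and let the maps $\psi_k$ be $\nu$-strongly convex with respect to $\|\cdot\|_p$. Set
$$\rho=\frac\epsilon4\min\Big\{\lambda,\frac\nu L\Big\},\qquad K=\Big\lceil\frac{4\Delta}{\nu\epsilon\rho}\Big\rceil,\qquad
\varepsilon_n=\sqrt{\frac Wn}+\frac Tn+\frac{\sqrt T\,W^{1/p-1/2}}{n^{1/p}},$$
and let $n$ be the least integer with $n\ge\max\{K,W\}$ and $24G\ell^5\varepsilon_n\le\nu\epsilon$. Then Algorithm 1 satisfies
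$$\mathbb E\big\|\mathcal B^{\hat\psi}_\lambda(\hat\theta)\big\|_p\le\epsilon,$$
and it always uses at most
$$\ell^8n=\tilde O\left(\frac{WG^2+\Delta(L+\nu/\lambda)}{(\nu\epsilon)^2}+W^{1-p/2}\Big(\frac{GL\Delta}{(\nu\epsilon)^3}\Big)^{p/2}\right)\tag{1}$$
trajectories.

Moreover, suppose that step 7 instead takes $\theta_{k+1}$ to maximize $\langle u_k,y\rangle$ over $y\in\Theta$ with $\|y-\theta_k\|_p\le\rho$. Then the same budget gives $\mathbb E\,\mathcal G_\rho(\hat\theta)\le\nu\epsilon$, where
$$\mathcal G_\rho(\theta)=\frac1\rho\max\big\{\langle\nabla J(\theta),y-\theta\rangle:\ y\in\Theta,\ \|y-\theta\|_p\le\rho\big\}.$$
For $\Theta=\mathbb R^d$, this quantity equals $\|\nabla J(\theta)\|_q$.

**Remark 1.** Since $\|\cdot\|_2\le\|\cdot\|_p$, Theorem 1 also bounds the criterion in Theorem 2 of Huang et al. (2022). For fixed problem constants, their $\tilde O(\epsilon^{-3})$ becomes $\tilde O(\epsilon^{-\max\{2,3p/2\}})$. Two standard examples are:

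- Negative entropy on the simplex has $p=1$ and $\nu=1$, and gives $\tilde O(\epsilon^{-2})$.
- The map $\frac12\|\theta\|_p^2$ has $\nu=p-1$. It gives $\tilde O(\epsilon^{-2})$ for $1<p\le4/3$, and $\tilde O(\epsilon^{-9/4})$ for the value $p=3/2$ used in their experiments.

**Remark 2.** Given policy evaluations and mirror steps, the running time is polynomial in $n$, $d$ and $H$. Unlike VR-BGPO, the algorithm stores its trajectories and uses variable batch sizes. The logarithmic factors are large and have not been optimized. At $p=2$ the exponent remains $3$.

### 5.2 Lower Bound

**Theorem 2.** Let $0<\epsilon\le1/80$. There are two MDPs with a common policy class, satisfying Assumptions 1 and 2 with absolute constants, and a mirror map $\psi$ that is $1$-strongly convex for every $p$, with the following property. Any algorithm that uses at most $N$ trajectories and achieves $\mathbb E\|\mathcal B^\psi_\lambda(\hat\theta)\|_p\le\epsilon$ on both has $N\ge1/(3200\epsilon^2)$.

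**Remark 3.** The proof is a standard two-point argument, and it allows arbitrary behavior policies and unlimited reuse. Hence the exponent in Theorem 1 is optimal for $1\le p\le4/3$. We do not claim optimality for larger $p$.

## 6 Conclusion

Under the assumptions of VR-BGPO, every $\ell_p$ geometry with $p<2$ admits a sample complexity polynomially below $\epsilon^{-3}$, with only polylogarithmic dependence on the dimension. For $p\le4/3$ the optimal exponent is $2$. This paper does not determine the optimal exponent for $4/3<p<2$.

## A Appendix

We take $C_0$ large enough that $\ell\ge500$, that $j_*+1\le\ell/100$, and that each of the finitely many fixed polynomials in $n,d,\ell$ below is at most $e^{\ell/100}$. Such polynomials are written $\mathrm{poly}$. We begin with two basic lemmas.

**Lemma 1.** For $\theta,\theta'\in\Theta$:

1. $\mathbb E_0g_\theta=\nabla J(\theta)$, $\|\nabla J(\theta)\|_2\le G$ and $\|\nabla^2J(\theta)\|_{\rm op}\le L$.
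2. $\|g_\theta\|_2\le Gw_\theta$. If $\|\theta-\theta'\|_2\le G/L$, then $\|g_\theta-g_{\theta'}\|_2\le3L\|\theta-\theta'\|_2\,w_\theta$.
3. In Algorithm 1, $\|\phi_k(\tau)\|_2\le c_kw_k(\tau)$ for all $k$ and $\tau$.

*Proof.* We have $J(\theta)=\mathbb E_0[w_\theta r]$, $\nabla(w_\theta r)=g_\theta$ and $\nabla g_\theta=w_\theta r(S_\theta S_\theta^\top+\nabla S_\theta)$. Hence $\|g_\theta\|_2\le Gw_\theta$ and $\|\nabla g_\theta\|_{\rm op}\le Lw_\theta$.

The function $\ln w_\theta$ is $HC_g$-Lipschitz in $\theta$ and vanishes at $\theta_0$. So these derivatives are locally bounded, uniformly in $\tau$, and we may differentiate under the expectation. Since $\mathbb E_0w_\theta=1$, part 1 follows.

As $G/L\le1/(HC_g)$, the weight is at most $e\,w_\theta$ on the segment from $\theta$ to $\theta'$. Integrating $\nabla g$ along it gives part 2. Every step of the algorithm has length at most $\rho$, so $\|\theta_k-\theta_{k^-}\|_2\le c_km\rho\le c_kG/L$. This gives part 3. ∎

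**Lemma 2** (cf. Ghadimi et al., 2016). Write $\mathcal P(u)=\mathcal P^\psi_\lambda(\theta,u)$. Then
$$\langle u,\mathcal P(u)-\theta\rangle\ge\frac\nu\lambda\|\mathcal P(u)-\theta\|_p^2,\qquad
\|\mathcal P(u)-\mathcal P(u')\|_p\le\frac\lambda\nu\|u-u'\|_q .$$
In particular, $\|\mathcal B^\psi_\lambda(\theta)\|_p\le\|\nabla J(\theta)\|_q/\nu\le G/\nu$.

*Proof.* By strong convexity, the objective defining $\mathcal P(u)$ exceeds its minimum at $y$ by at least $\frac\nu{2\lambda}\|y-\mathcal P(u)\|_p^2$. Apply this at $y=\mathcal P(u')$, exchange $u$ and $u'$, and add:
$$\langle u-u',\mathcal P(u)-\mathcal P(u')\rangle\ge\frac\nu\lambda\|\mathcal P(u)-\mathcal P(u')\|_p^2.$$
The claims follow from $\mathcal P(0)=\theta$ and Hölder's inequality. ∎

### A.1 Analysis of the Calibrated Replay Procedure

Consider one attempt and fix a system $j$. Let $U_b$ be its number of corrections on edge $b$, and let $U=\sum_bU_b$.

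**Sizes.** In each call, every round except the last contains a correction. By the abort rule there are at most $K+\ell n_j\le2\ell n$ rounds in total, and
$$\sum_{\text{rounds}}c_k^2\le T+\min\{U,\ell n_j\}.\tag{2}$$
Each edge therefore has at most $Q=2\ell^2n$ comparisons. The size of each buffer is at most
$$n+(K+\ell^4n)+2\ell n+\ell^42^j(T+\ell n_j)\le\bar N:=2\ell^5n.\tag{3}$$

**Seeds.** There is a measurable map $\mathsf t$ such that $\mathsf t(\theta,\zeta)\sim P_\theta$ when $\zeta$ is uniform on $[0,1]$. For the analysis, write $\tau_{b,i}=\mathsf t(\vartheta_i,\zeta_{b,i})$. The seeds $\zeta_{b,i}$, for $b\le\ell$ and $i\le\bar N$, are independent and drawn in advance. Let $\zeta'$ be one more independent seed.

**Transcript.** A *read* is a comparison or a release. Read $t$ has a function $\chi_t$, a normalizer $\Lambda_t$ and a noise level $\varsigma_t$. For a comparison, $\chi_t=\chi$ and $\varsigma_t=\sqrt v$. For a release, $\chi_t=\phi_{k,j}$ and $\varsigma_t=\sigma_j$. The *transcript* $\mathcal T$ lists the outcomes $o_t$ and the released vectors of this system. It does not contain the values $X$.

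In Lemmas 3–5 we condition on all randomness other than this system's seeds and noises $Z$. This fixes the vectors $\xi$, the seeds of the fresh batches, and the randomness of the other systems. The iterates, the Grow operations, the triple $(\chi_t,\Lambda_t,\varsigma_t)$ and the decision to stop are then functions of the preceding transcript. The bounds below do not depend on the conditioned values.

Define $\varphi_{t,i}(\zeta)=(\chi_t/\Lambda_t)(\mathsf t(\vartheta_i,\zeta))$ if slot $i$ exists at read $t$, and $\varphi_{t,i}=0$ otherwise. At any time, an offset depends only on its own seed and the transcript so far. Its final value is $F_{b,i}(\mathcal T,\zeta_{b,i})$, where
$$F_{b,i}(\mathcal T,\zeta)=h\sum_{t\text{ on edge }b}o_t\varphi_{t,i}(\zeta)-\frac h2\sum_{t\text{ on edge }b-1}o_t\varphi_{t,i}(\zeta).$$
Sums over nonexistent edges are empty. By cancellation,
$$\sum_{b=0}^\ell2^bF_{b,i}(\mathcal T,\zeta)=0\qquad\text{for all }i,\zeta.\tag{4}$$

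**Lemma 3.** Fix any transcript. If read $t$ occurs in iteration $k$, then
$$\sum_i\mathbb E_{\zeta'}\varphi_{t,i}(\zeta')=\mathbb E_0\chi_t,\qquad \sum_i\mathbb E_{\zeta'}\|\varphi_{t,i}(\zeta')\|_2^2\le c_k^2v.\tag{5}$$
Moreover, for every buffer $b$, slot $i$ and seed value $\zeta$,
$$\sum_{t\text{ involving }b}\|\varphi_{t,i}(\zeta)\|_2^2/\varsigma_t^2\le2/\ell^2.\tag{6}$$

*Proof.* The measure $\sum_iP_{\vartheta_i}$, summed over existing slots, has density $\Lambda_t$ with respect to $P_{\theta_0}$. This gives the first identity. It also shows that the second sum equals $\mathbb E_0[\|\chi_t\|_2^2/\Lambda_t]\le c_k^2\mathbb E_0w_k^2/n\le c_k^2v$.

For (6), fix a trajectory and put $\tilde w=w_k\mathbf 1_{A_{k,j}}\le2^jW$. At this trajectory,
$$\|\chi_t\|_2^2/\Lambda_t^2\le c_k^2\tilde w^2/\Lambda_t^2\le c_k^2\,2^jv\,\tilde w/\Lambda_t .$$
So a comparison contributes at most $2^jc_k^2\tilde w/\Lambda_t$ to (6), and a release at most $(nc_k^2/T)\tilde w/\Lambda_t$.

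Charge each comparison to the Grow of its round, and each release to the Grow in step 1 of its call. A buffer takes part in at most $2\ell$ comparisons per round. Let $z_r$ be the number of slots added by the $r$-th Grow, multiplied by the value of $\tilde w$ at that time. From that Grow onward, $\Lambda\ge n+z_1+\dots+z_r$. The total charge is therefore at most
$$\frac{2\ell}{\ell^4}\sum_r\frac{z_r}{n+z_1+\dots+z_r}\le\frac2{\ell^3}\ln\Big(1+\frac{\bar N2^jW}n\Big)\le\frac2{\ell^2},$$
where the last step uses $2^j\le n$ and $W\le n$. ∎

Let $\Psi(x)=\max_{|y|\le1}(xy-y^2/2)$ be the Huber function, so that $\Psi\ge0$ and $\Psi'(x)=[x]_1$. The next lemma compares a stored seed with an independent one.

**Lemma 4.** Let $\zeta=\zeta_{b,i}$, and let $F$ be measurable with $|F|\le B$. Then
$$\mathbb E\big[F(\mathcal T,\zeta')-F(\mathcal T,\zeta)-\Psi(F(\mathcal T,\zeta))\big]\le2I(\zeta;\mathcal T)+2Be^{-\ell}.\tag{7}$$
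If also $F\ge0$, then
$$\mathbb EF(\mathcal T,\zeta)\le\tfrac32\,\mathbb EF(\mathcal T,\zeta')+Be^{-\ell}.\tag{8}$$

*Proof.* Fix all seeds, and compare the run with the one in which $\zeta'$ replaces $\zeta$. Given the earlier noisy values, the noisy value of read $t$ is Gaussian with variance $\varsigma_t^2$ per coordinate in both runs.

Let $a_t$ be the difference of the two means divided by $\varsigma_t$. Only the term of slot $(b,i)$ changes, and its multiplier lies in $[0,2]$. So $a_t=0$ unless read $t$ involves buffer $b$, and in that case
$$\|a_t\|_2^2\le8\big(\|\varphi_{t,i}(\zeta)\|_2^2+\|\varphi_{t,i}(\zeta')\|_2^2\big)/\varsigma_t^2.$$
By (6), $\sum_t\|a_t\|_2^2\le32/\ell^2$ on every path.

Under the first run, the log-likelihood ratio of the noisy values is $\mathcal L=\sum_t(\langle a_t,Z_t\rangle+\|a_t\|_2^2/2)$, with $a_t$ predictable. The Gaussian exponential martingale gives $\mathbb Ee^{x\mathcal L}\le e^{16x(x+1)/\ell^2}$ for $x>0$. Taking $x=4\ell$,
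$$\Pr\big(\mathcal L>\ln\tfrac32\big)\le e^{272-1.6\ell}\le e^{-\ell}.$$
The same holds with the two runs exchanged.

Let $\mathsf P$ be the law of $(\mathcal T,\zeta)$ and $\mathsf Q$ the law of $(\mathcal T,\zeta')$. The transcript of the second run, paired with $\zeta$, has law $\mathsf Q$. Averaging over the seeds shows that $\mathsf P$ and $\mathsf Q$ are mutually absolutely continuous, and that for every event $A$,
$$\mathsf P(A)\le\tfrac32\mathsf Q(A)+e^{-\ell},\qquad \mathsf Q(A)\le\tfrac32\mathsf P(A)+e^{-\ell}.$$
Integrating the first inequality over the level sets of $F$ gives (8).

Let $\varrho=d\mathsf Q/d\mathsf P$. The second inequality gives $\mathbb E_{\mathsf P}(\varrho-\frac32)_+\le e^{-\ell}$. Where $\varrho\le2$,
$$(\varrho-1)F-\Psi(F)\le\tfrac12(\varrho-1)^2\le2(\varrho-1-\ln\varrho).$$
Where $\varrho>2$, the left side is at most $B(\varrho-1)\le2B(\varrho-\frac32)$. The function $\varrho-1-\ln\varrho$ is nonnegative, and its $\mathsf P$-mean is $\mathrm{KL}(\mathsf P\|\mathsf Q)=I(\zeta;\mathcal T)$. Taking $\mathsf P$-expectations proves (7). ∎

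**Lemma 5.** The quantity $Y=\sum_{b<\ell}2^b\,\mathbb EU_b$ satisfies $Y\le n_j$.

*Proof.* Define the Lyapunov function
$$\Omega=-\sum_{b=0}^\ell2^b\sum_i\big(f_{b,i}+\Psi(f_{b,i})\big).$$
It starts at $0$ and is unchanged by Grow. We bound its expected final value from both sides. Below, $\iota$ denotes error terms of size at most $2^\ell e^{-\ell}\,\mathrm{poly}$. By the choice of $C_0$, their total contribution is at most $1$.

*Step 1: corrections increase $\Omega$.* The derivative of $x+\Psi(x)$ is $1+[x]_1$, which is $1$-Lipschitz. A correction at read $t$ on edge $b$ therefore increases $\Omega$ by at least
$$2^b\Big(ho_t(\hat E_{b+1}\chi_t-\hat E_b\chi_t)-\frac{h^2}2\sum_i\varphi_{t,i}(\zeta_{b,i})^2-\frac{h^2}4\sum_i\varphi_{t,i}(\zeta_{b+1,i})^2\Big).$$
By the threshold rule, the first term in the bracket is at least
$$h\sqrt v\,(2\ell-|Z_t|)\ge\frac{\ell^2}3-\frac\ell3(|Z_t|-\ell)_+.$$
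Summed over all comparisons, the terms $(|Z_t|-\ell)_+$ contribute only $\iota$ in expectation.

For the quadratic terms, fix an edge and a slot. Apply (8) to $\sum_th^2\varphi_{t,i}(\cdot)^2$, where the sum runs over the corrections on that edge. This function is at most $1$ by (6). Summing over slots and using (5), the quadratic terms have total expectation at most $\frac32\cdot\frac34h^2vY+\iota=\frac{\ell^2}8Y+\iota$. Hence
$$\mathbb E\Omega\ge\frac{\ell^2}5Y-\iota.\tag{9}$$

*Step 2: information bounds $\Omega$.* By (6), $|\varphi_{t,i}|\le\sqrt v$ in every comparison. So $|F_{b,i}|\le h\sqrt v(\ell n+1)\le\ell^2n$. Add the zero quantity (4), evaluated at $\zeta'$ and summed over $i$, to the final value of $\Omega$. Applying (7) to each $F_{b,i}$ gives
$$\mathbb E\Omega\le2\sum_{b=0}^\ell2^bI_b+\iota,\qquad I_b:=\sum_iI(\zeta_{b,i};\mathcal T).\tag{10}$$

*Step 3: information about buffer $0$.* Fix all seeds, and compare the run with the one that omits the term of slot $(0,i)$ from every read. The law of the latter transcript does not depend on $\zeta_{0,i}$.

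Since the seeds are independent, $I(\zeta_{0,i};\mathcal T)$ is at most the same information conditioned on the other seeds. That in turn is at most the expected KL divergence of the actual run from the modified one. Data processing and the chain rule for the Gaussian reads give
$$I(\zeta_{0,i};\mathcal T)\le2\,\mathbb E\sum_{t\text{ involving }0}\|\varphi_{t,i}(\zeta_{0,i})\|_2^2/\varsigma_t^2 .$$
Apply (8), sum over $i$, and use (5). The releases contribute at most $\sum_kc_k^2v/\sigma_j^2=n_j$ to the resulting sum, and each round contributes at most $\ell c_k^2$. By (2) and $\mathbb EU\le Y$,
$$I_0\le3n_j+3\ell(T+Y)+\iota.\tag{11}$$

*Step 4: information about the other buffers.* Let $O_b\in\{-1,0,1\}^Q$ list the outcomes on edge $b$, padded with zeros, and let $O_\ell$ be constant. For $b\ge1$, the transcript is determined by $O_{b-1}$, $O_b$, the noises and the seeds of the other buffers. The last two are independent of the seeds of buffer $b$, which are also independent of each other. Hence
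$$I_b\le I\big((\zeta_{b,i})_i;\mathcal T\big)\le\mathrm{Ent}(O_{b-1})+\mathrm{Ent}(O_b).$$

Let $x=2^{-\ell}/(2Q)$, and give a string with $u$ nonzero entries the probability $x^u/(1+2x)^Q$. Entropy is at most cross-entropy, so
$$\mathrm{Ent}(O_b)\le\ln(1/x)\,\mathbb EU_b+2xQ\le\ell\,\mathbb EU_b+2^{-\ell}.$$
It follows that
$$\sum_{b\ge1}2^bI_b\le3\sum_{b<\ell}2^b\,\mathrm{Ent}(O_b)\le3\ell Y+3.\tag{12}$$

*Step 5: conclusion.* Combining (9)–(12) with $1\le T\le n_j$,
$$\frac{\ell^2}5Y\le(6\ell+13)n_j+12\ell Y.$$
The abort rule makes $Y$ finite. Since $\ell\ge500$, we obtain $Y\le n_j$. ∎

We now remove the conditioning. Let $\mathcal C$ be the event that the attempt finishes without aborting. Let $e_{k,j}=\hat E_0\phi_{k,j}-\mu_{k,j}$ at the time of the release.

**Lemma 6.** We have $\Pr(\mathcal C)\ge0.99$. There is an event $\mathcal E\subseteq\mathcal C$ with $\Pr(\mathcal C\setminus\mathcal E)\le1/n$ such that, for all $k$ and all $j\le j_*$,
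$$\|x_{k,j}-\mu_{k,j}-e_{k,j}\|_\infty\le\sqrt\ell\,\sigma_j\ \text{ on }\mathcal E,\qquad
\mathbb E\big[\|e_{k,j}\|_2\mathbf 1_{\mathcal E}\big]\le2\ell^3\sqrt v .$$

*Proof.* By Lemma 5 and Markov's inequality, each system aborts with probability at most $1/\ell$. There are at most $\ell/100$ systems, so $\Pr(\mathcal C)\ge0.99$.

Let $\mathcal E$ be the part of $\mathcal C$ on which the following hold in every system:

- (i) All comparison noises satisfy $|Z|\le\ell$, and all release noises satisfy $\|Z\|_\infty\le\sqrt\ell$.
- (ii) No correction occurs on edge $\ell-1$.
- (iii) At every release, $\|\hat E_0\phi_{k,j}-\hat E_\ell\phi_{k,j}\|_2\le\ell^3\sqrt v$.

Condition (i) fails with probability at most $e^{-\ell/2}\,\mathrm{poly}$. By Lemma 5, condition (ii) fails with probability at most $2^{1-\ell}n$ per system.

For (iii), condition on the history up to and including the Grow of some round, and freeze $\hat E_0$ and $\hat E_\ell$ at that moment. Suppose that $D=\hat E_0\phi_{k,j}-\hat E_\ell\phi_{k,j}$ has $\|D\|_2>\ell^3\sqrt v$. If the round makes no correction and (i) holds, then summing over the edges shows that each of its $\ell$ functions $\chi$ satisfies
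$$|\hat E_0\chi-\hat E_\ell\chi|\le3\ell^2\sqrt v.\tag{13}$$

For one draw of $\xi$, clipping affects some trajectory of these two buffers with probability at most $4\bar Ne^{-\ell/2}\le1/4$. Without clipping, the left side of (13) is $|\langle\xi,D\rangle|/\sqrt\ell$. So (13) holds with probability at most $\frac14+\Pr(|N(0,1)|\le3/\sqrt\ell)\le\frac12$. The draws are independent, so all $\ell$ of them satisfy (13) with probability at most $2^{-\ell}$.

Every release directly follows a round without corrections. A union bound over rounds and systems now gives $\Pr(\mathcal C\setminus\mathcal E)\le1/n$. The $\ell_\infty$ claim is condition (i).

Finally, consider the modified run in which all outcomes on edge $\ell-1$ of system $j$ are forced to be $0$. Its transcript is independent of the seeds of buffer $\ell$, whose offsets stay zero. Given that transcript and the randomness conditioned on earlier, $\hat E_\ell\phi_{k,j}$ is a sum of independent vectors. By (5), it has mean $\mu_{k,j}$ and mean squared error at most $v$.

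The two runs coincide on $\mathcal E$. Hence $\mathbb E[\|\hat E_\ell\phi_{k,j}-\mu_{k,j}\|_2\mathbf 1_{\mathcal E}]\le\sqrt v$. Adding (iii) proves the last claim. ∎

### A.2 Convergence Analysis of CR-BGPO Algorithm

**Lemma 7.** For every $k<K$, $\ \mathbb E\big[\|u_k-\nabla J(\theta_k)\|_q\mathbf 1_{\mathcal E}\big]\le3G\ell^5\varepsilon_n$.

*Proof.* Assumption 2 gives $P_{\theta_k}(w_k>x)=\mathbb E_0[w_k\mathbf 1\{w_k>x\}]\le W/x$. So $P_{\theta_k}(A_{k,j})\le2^{1-j}$ for $0\le j\le j_*+1$. By Lemma 1, $\|\phi_{k,j}/w_k\|_2\le c_k\mathbf 1_{A_{k,j}}$. Given the past, $y_{k,j}$ is therefore unbiased for $\mu_{k,j}$, with mean squared error at most
$$\alpha_j^2:=\frac{2T}{2^jn}.$$

For $j\le j_*$, let $\Pi$ be the coordinatewise projection onto the cube with center $x_{k,j}$ and half-width $\sqrt\ell\sigma_j$. The $j$-th summand in step 5 is $\Pi y_{k,j}$. On $\mathcal E$ the cube contains $\mu_{k,j}+e_{k,j}$, so $\|\Pi\mu_{k,j}-\mu_{k,j}\|_2\le\|e_{k,j}\|_2$.

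The vector $\Pi y_{k,j}-\Pi\mu_{k,j}$ has $\ell_2$ norm at most $\|y_{k,j}-\mu_{k,j}\|_2$ and $\ell_\infty$ norm at most $2\sqrt\ell\sigma_j$. Using $\|z\|_q\le\|z\|_2^{2/q}\|z\|_\infty^{1-2/q}$ and Jensen's inequality,
$$\mathbb E\big[\|\Pi y_{k,j}-\mu_{k,j}\|_q\mathbf 1_{\mathcal E}\big]\le2\ell^3\sqrt v+2\sqrt\ell\,\alpha_j^{2/q}\sigma_j^{1-2/q}.$$

The product $\alpha_j^{2/q}\sigma_j^{1-2/q}$ is a geometric sequence in $j$, so it is largest at $j=0$ or $j=j_*$. At $j=0$ it equals
$$\Big(\frac{2T}n\Big)^{1/q}\Big(\frac{WT}{n^2}\Big)^{1/2-1/q}\le\frac{\sqrt{2T}\,W^{1/p-1/2}}{n^{1/p}}.$$
At $j=j_*$ we have $\alpha_j\le2T/n$ and $\sigma_j\le\sqrt{W/n}$. In both cases the product is at most $2\varepsilon_n$.

The last stratum has expected error at most $\alpha_{j_*+1}\le2T/n$. Summing over the strata,
$$\mathbb E\big[\|\hat\mu_k-\mu_k\|_q\mathbf 1_{\mathcal E}\big]\le\big((j_*+1)(2\ell^3+4\sqrt\ell)+2\big)\varepsilon_n\le\ell^4\varepsilon_n.$$

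The chain $k,k^-,(k^-)^-,\dots$ reaches a multiple of $m$ within $1+\log_2K\le\ell$ terms. Along it, the vectors $3G\hat\mu$ sum to $u_k$, and the vectors $3G\mu$ sum to $\nabla J(\theta_k)$. The triangle inequality completes the proof. ∎

**Proof of Theorem 1.**

*Stationarity.* In a completed attempt, put $E_k=\|u_k-\nabla J(\theta_k)\|_q$ and $\hat B_k=\|\tilde\theta_{k+1}-\theta_k\|_p/\lambda$. By Lemma 2,
$$\langle u_k,\theta_{k+1}-\theta_k\rangle\ge\nu\hat B_k\min\{\rho,\lambda\hat B_k\}\ge\nu\rho\,(\hat B_k-\rho/\lambda).$$
Since $J$ is $L$-smooth and $\|\theta_{k+1}-\theta_k\|_2\le\|\theta_{k+1}-\theta_k\|_p\le\rho$,
$$J(\theta_{k+1})-J(\theta_k)\ge\nu\rho\,(\hat B_k-\rho/\lambda)-\rho E_k-L\rho^2/2.$$
Lemma 2 also gives $\|\mathcal B^{\psi_k}_\lambda(\theta_k)\|_p\le\hat B_k+E_k/\nu$. Let $\bar B$ and $\bar E$ be the averages of $\|\mathcal B^{\psi_k}_\lambda(\theta_k)\|_p$ and $E_k$ over $k<K$. Summing over $k$,
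$$\bar B\le\frac\Delta{\nu\rho K}+\frac\rho\lambda+\frac{L\rho}{2\nu}+\frac{2\bar E}\nu\le\frac{5\epsilon}8+\frac{2\bar E}\nu.\tag{14}$$

By Lemma 7 and the choice of $n$, $\mathbb E[\bar E\mathbf 1_{\mathcal E}]\le\nu\epsilon/8$. We always have $\bar B\le G/\nu$, and $G/(\nu n)\le G\varepsilon_n/\nu\le\epsilon/100$. Lemma 6 therefore gives $\mathbb E[\bar B\mathbf 1_{\mathcal C}]\le(\frac78+\frac1{100})\epsilon$.

The attempts are independent, and all of them abort with probability at most $100^{-\ell}\le1/n$. Thus
$$\mathbb E\|\mathcal B^{\hat\psi}_\lambda(\hat\theta)\|_p\le\frac{7/8+1/100}{0.99}\,\epsilon+\frac\epsilon{100}\le\epsilon.$$

*The alternative step.* Lemmas 3–7 use only two properties of step 7: the new iterate is determined by $(\theta_i,u_i)_{i\le k}$, and it lies in $\Theta$ within distance $\rho$ of $\theta_k$. So they apply to the alternative step as well. For that step,
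$$\langle\nabla J(\theta_k),\theta_{k+1}-\theta_k\rangle\ge\rho\,\mathcal G_\rho(\theta_k)-2\rho E_k.$$
Smoothness and summation give
$$\frac1K\sum_{k<K}\mathcal G_\rho(\theta_k)\le\frac\Delta{\rho K}+\frac{L\rho}2+2\bar E\le\frac{3\nu\epsilon}8+2\bar E.$$
Since $0\le\mathcal G_\rho\le G$, the argument following (14) yields $\mathbb E\,\mathcal G_\rho(\hat\theta)\le\nu\epsilon$.

*Sample complexity.* By (3), one attempt uses at most $(j_*+1)(\ell+1)\bar N+n+K\le\ell^7n$ trajectories. There are at most $\ell$ attempts.

One period of $m$ iterations contributes at most $1+\sum_{2^a<m}\frac m{2^{a+1}}\cdot\frac{4^a}{m^2}\le\frac32$ to $T$. Using $m>G/(2L\rho)$, $L\rho\le G/4$ and $L\Delta\ge2G^2\ge2G\nu\epsilon$, we get
$$T\le\frac32\Big\lceil\frac Km\Big\rceil\le3+\frac{12L\Delta}{G\nu\epsilon}\le\frac{14L\Delta}{G\nu\epsilon},\qquad K\le1+\frac{16\Delta(L+\nu/\lambda)}{(\nu\epsilon)^2}.$$
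Solving $24G\ell^5\varepsilon_n\le\nu\epsilon$ term by term gives
$$n=\tilde O\left(K+\frac{WG^2}{(\nu\epsilon)^2}+\frac{TG}{\nu\epsilon}+W^{1-p/2}\Big(\frac{TG^2}{(\nu\epsilon)^2}\Big)^{p/2}\right).$$
Substituting the bounds on $T$ and $K$ proves (1). ∎

### A.3 Proof of the Lower Bound

**Proof of Theorem 2.** Take $d=1$, $\Theta=\mathbb R$ and $\psi(\theta)=\theta^2/2$, so that $\|\mathcal B^\psi_\lambda(\theta)\|_p=|J'(\theta)|$. Let $H=2$, $\gamma=1/2$ and $\kappa=40\epsilon\le1/2$.

The initial state $s_0$ has reward $0$. Two absorbing states $s_\pm$ have rewards $\pm1$. The actions are pairs $(i,o)\in\{1,2\}\times\{\pm1\}$. With $h_1=\sin$ and $h_2=\cos$, set
$$\pi_\theta(i,o\,|\,s_0)=\tfrac14\big(1+\tfrac o2h_i(\theta)\big),$$
and let the policy be uniform at $s_\pm$. All importance weights are at most $3$, so the assumptions hold with $C_g=1$, $C_h=2$ and $W=3$.

In MDP $i$, the action $(i,o)$ leads to $s_+$ with probability $(1+o\kappa)/2$, and the other two actions lead to $s_+$ with probability $1/2$. The remaining probability goes to $s_-$. Then $J_i=\kappa h_i/8$, and so $|J_1'(\theta)|+|J_2'(\theta)|\ge\kappa/8$ for every $\theta$.

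For each action, the KL divergence between the two transition laws is at most $\kappa^2$. Suppose $N<1/(2\kappa^2)=1/(3200\epsilon^2)$. By the chain rule and Pinsker's inequality, the laws of $\hat\theta$ under the two MDPs are within total variation distance $1/2$. Therefore
$$\mathbb E_1|J_1'(\hat\theta)|+\mathbb E_2|J_2'(\hat\theta)|\ge\kappa/16>2\epsilon,$$
and the algorithm fails on one of the two MDPs. ∎
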